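# The Optimal Run Time for Locating a Network Cascade on Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade spreads deterministically from one of $n$ candidate vertices and is seen only through noise. Sridhar and Poor asked for the least worst-case expected time needed to locate its source, when each vertex outside a confidence radius may be reported with probability at most $\alpha/n$. For graphs whose balls of a given radius all have the same size, they gave bounds that differ in both a divergence constant and the radius. We close this gap, on graphs of bounded degree with no symmetry assumption, and uniformly in $\alpha$ and the candidate set. The optimal time is $1-\alpha$ times the time at which an explicit information function reaches $(1+o(1))\log(n/\alpha)$. This gives the sharp constant on every lattice and, away from integer jumps, the optimal time on regular trees up to an additive $o(1)$. We also show that the matrix sequential probability ratio test (MSPRT) is not first-order optimal on lattices, and we find the radius at which the two error formulations of Sridhar and Poor become equivalent there.

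**Index Terms:** network cascade, sequential estimation, multi-hypothesis testing, Hoeffding exponent

## I. Introduction

An epidemic, a rumor or a piece of malware may spread for some time before noisy measurements reveal where it began. Waiting improves the estimate of the source but lets the cascade grow. Sridhar and Poor [1] cast this tradeoff as a sequential testing problem, bounded its value from both sides, and left the gap between the bounds open.

Their lower bound compares the source with one alternative at a time. When there are many alternatives, however, some of them look affected by chance, and a large set can be harder to rule out than any of its members. How much information is needed to rule out a set?

We answer this question and use the answer to determine the optimal run time (Theorems 1 and 2). In general, neither bound of [1] is tight. Take the line, Gaussian shifts with divergence $D$, a small fixed $\alpha$, and a radius $\sqrt{\log n}\ll R\le n^{o(1)}$. In units of $\sqrt{\log n/D}$, and up to the factor $1-\alpha$, the lower bound of [1] is $1/\sqrt2$, the optimum is $1$, and the MSPRT needs at least $(1+\sqrt3)/2$.

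### A. The cascade and its observations

We use the model of [1]. Let $G$ be an infinite connected graph with degrees at most $\bar k$, distance $d$, and balls $\mathcal N_v(t)$. The source lies in a known set $V_n$ of $n$ vertices. We assume that $\mathcal N_u(t)\ne\mathcal N_v(t)$ for all $t$ and all distinct $u,v\in V_n$. Every graph allowed in [1] meets these conditions.

Under $\mathbb P_v$ the public states $y_w(t)$, $t=0,1,\dots$, are independent, with law $Q_1$ if $w\in\mathcal N_v(t)$ and $Q_0$ otherwise. The two laws are distinct and mutually absolutely continuous. Put
$$\xi=\log\frac{dQ_1}{dQ_0},\qquad D_1=\mathbb E_{Q_1}\xi,\qquad D_0=-\mathbb E_{Q_0}\xi,\qquad \psi(\lambda)=\log\mathbb E_{Q_0}e^{\lambda\xi}.$$
We assume that $\widetilde D=D_0+D_1$ is finite. The general lower bound also uses the following condition, which holds for Gaussian shifts and for all finite alphabets.

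**(M)** $\psi$ is finite on an open interval containing $[0,1]$.

The upper bound and the lattice results do not need (M).

### B. The sequential testing problem

An estimator consists of a stopping time $T$ and an output $\hat v\in V_n$ determined by the data up to time $T$. Given an integer $R\ge0$ and $\alpha\in(0,1)$, two constraints are proposed in [1]:
$$\mathbb P_u(d(\hat v,u)>R)\le\alpha\quad\text{for all }u\in V_n,\tag{1}$$
$$\mathbb P_u(\hat v=w)\le\alpha/n\quad\text{for all }u,w\in V_n\text{ with }d(u,w)>R.\tag{2}$$
Let $T'$ and $T^*$ be the infima of $\max_v\mathbb E_v[T]$ under (1) and (2), respectively. Since (2) implies (1), we have $T'\le T^*$. Our main object, as in [1], is $T^*$. Write
$$b=\log(n/\alpha),\qquad N=\max_{v\in V_n}|\mathcal N_v(R)|.$$
In Section II, the positive constants $c,C$ and the meaning of "$b$ large" depend only on $Q_0,Q_1,\bar k$ and the tolerance ($\epsilon$, $\delta$ or $\eta$) in use.

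### C. Related work

Let $f_{vu}(t)=\sum_{s\le t}|\mathcal N_v(s)\setminus\mathcal N_u(s)|$, with inverse $F_{vu}$. Assuming $f_{vu}=f_{uv}$ and $\log N\ll\log n$, the main results of [1] state that, as $n\to\infty$ and then $\alpha\to0$,
$$\max_{d(u,v)>2R}F_{vu}\Big(\frac b{\widetilde D}\Big)\ \lesssim\ T^*\ \lesssim\ \max_{d(u,v)>R}F_{vu}\Big(\frac{\log n}{C(Q_0,Q_1)}\Big)$$
for some $C(Q_0,Q_1)<\widetilde D$.

Sridhar and Poor later replaced (2) by an expected-distance criterion [2], [3]. They obtained the first-order value on trees and the order of magnitude on lattices. Their test in [3] already treats near and far alternatives differently. With Routtenberg [4], they gave upper bounds for random cascades on graphs of bounded degree. None of these works determines $T^*$. Estimation from a noiseless snapshot [5] and fixed-sample detection of space-time clusters [6] are related problems with different data or goals.

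Several of our tools are classical. The MSPRT and the change-of-measure argument for a fixed number of hypotheses are studied in [7], [8]. The function $H$ below is Hoeffding's exponent [9], [10]. For disjoint cascades of equal size, our information function takes the form of Forney's decision-feedback exponent [11]; see also Viterbi [12] on orthogonal signals. Lemma 1(b) is a version of the random energy model computation [13]. Gaining a factor $1-\alpha$ by sometimes stopping at time zero is a device from variable-length coding [14]. Our contribution is the matching pair of bounds for overlapping cascades of unequal sizes under (2), and its consequences.

## II. Behavior of the Optimal Run Time

Define the cone $\mathcal C_v(t)=\{(w,s):d(v,w)\le s\le t\}$, so that $f_{vu}(t)=|\mathcal C_v(t)\setminus\mathcal C_u(t)|$. Let $L_v(t)$ and $X_{vu}(t)$ be the sums of $\xi(y_w(s))$ over $\mathcal C_v(t)$ and over $\mathcal C_v(t)\setminus\mathcal C_u(t)$. The log-likelihood ratio of $\mathbb P_v$ to $\mathbb P_u$ at time $t$ is
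$$Z_{vu}(t)=L_v(t)-L_u(t)=X_{vu}(t)-X_{uv}(t).$$
If $2s<d(u,v)$, then $\mathcal N_v(s)$ misses $\mathcal N_u(s)$, and it has at least $s+1$ vertices. Together with the degree bound, this gives
$$f_{vu}(t)\ge\tfrac18\min\{d(u,v),2t+2\}^2,\qquad|\mathcal N_v(r)|\le\bar k^{\,r+1}.\tag{3}$$

For $j,x\ge0$ let
$$H(j,x)=\sup_{0<\lambda\le1}\frac{-j\psi(\lambda)-(1-\lambda)x}{\lambda}.$$
For Gaussian shifts with $D_0=D_1=D$, this is $(\sqrt{jD}-\sqrt x)_+^2$. We measure the information for $v$ against a nonempty set $S\subset V_n$ by
$$J_v(S,t)=D_1\max_{u\in S}f_{vu}(t)+H\Big(\max_{u\in S}f_{uv}(t),\ \log|S|\Big),$$
and define
$$I(t)=\min_{v\in V_n}\ \max_{w\in V_n}\ \min_{\emptyset\ne S\subset V_n\setminus\mathcal N_w(R)}J_v(S,t),\qquad\tau(x)=\min\{t:I(t)\ge x\}.$$
An empty minimum is $+\infty$. Here $v$ is the hardest source, $w$ is the best vertex to report, and $S$ is the hardest set that this report must exclude. It suffices to consider the sets $S$ cut out by conditions $f_{vu}(t)\le i$, $f_{uv}(t)\le j$.

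We record the properties of $H$ that we need. On $[0,1]$ the function $\psi$ is convex and continuously differentiable. It vanishes at the endpoints, is negative between them, and has $\psi'(0)=-D_0$ and $\psi'(1)=D_1$. Hence $H$ is nonnegative, nondecreasing in $j$, and convex and nonincreasing in $x$. Moreover,
$$H(aj,ax)=aH(j,x),\qquad H(j,0)=jD_0,\qquad H(j,x)=0\ \text{ for }x\ge jD_1.\tag{4}$$
In particular, $J_v(\{u\},t)=\mathbb E_v[Z_{vu}(t)]$, and $J_v(S,t)$ is nondecreasing in $t$.

Let $A=1/D_1+1/|\psi(1/2)|$, and note that $A\ge3/D_1$ by convexity. Taking $\lambda=1/2$ gives $H(j,x)\ge2|\psi(1/2)|j-x$, and therefore
$$f_{vu}(t)+f_{uv}(t)\le A\max\{J_v(S,t),\log n\}\qquad(u\in S).\tag{5}$$
For $u\ne v$ the left side is at least $t+1$. Choosing $w=v$ then shows that $\tau(2b)\le2Ab$.

Finally, let $\omega(\eta)=\inf_{0<\lambda\le1}\{A(D_0+\psi(\lambda)/\lambda)+\eta/\lambda\}$, which tends to $0$ as $\eta\to0$. By convexity, $H(j,x)-H(j,x+y)\le H(j,0)-H(j,y)$. It follows that
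$$H(j,x+y)\ge H(j,x)-\omega(\eta)z\qquad\text{if }j\le Az\text{ and }0\le y\le\eta z.\tag{6}$$

Our first main result is the lower bound.

**Theorem 1.** *Assume (M) and let $\epsilon\in(0,1)$. There is $c>0$ such that, whenever $b$ is large and $\log N\le cb$,*
$$T^*\ge(1-\alpha)\,\tau((1-\epsilon)b)-e^{-cb}.$$

The proof compares $\mathbb P_v$ with the mixture $\mathbb P_S=|S|^{-1}\sum_{u\in S}\mathbb P_u$ and uses two lemmas. Let $W$ be the sum of $\xi$ over $j$ independent samples, and let $\theta(j,x)=x-H(j,x)$.

**Lemma 1.** *(a) For $x>0$,*
$$Q_0^j(W>\theta(j,x))\le e^{-x},\qquad Q_1^j(W\le\theta(j,x))\le e^{-H(j,x)}.$$
*(b) Let $\eta>0$ and $j\le Ab$. Let $W_1,\dots,W_m$ be independent copies of $W$ under $Q_0^j$, and suppose that $x=\log m-2\eta b>0$. For large $b$, with probability at least $1-8e^{-\eta b}$,*
$$\frac1m\sum_ae^{W_a}\ge e^{-H(j,x)-3\eta b},\qquad\max_aW_a\ge\min\{jD_1,\theta(j,x)\}-\eta b.$$

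*Proof.* We have $\theta=\inf_{0<\lambda\le1}(x+j\psi(\lambda))/\lambda$. Since $x>0$, the infimum is attained at some $\lambda$. Chernoff's inequality bounds the probabilities in (a) by $e^{j\psi(\lambda)-\lambda\theta}=e^{-x}$ and $e^{j\psi(\lambda)+(1-\lambda)\theta}=e^{\theta-x}$.

For (b), put $\mu=j\psi'(\lambda)$ and $\nu=\lambda\mu-j\psi(\lambda)$. If $\lambda<1$, the first-order condition gives $\nu=x$ and $\mu=\theta$. If $\lambda=1$, it gives $\nu=\mu=jD_1\le x$. In both cases
$$\nu\le x,\qquad\mu-\nu\ge-H(j,x),\qquad\mu\ge\min\{jD_1,\theta\}.$$
The tilted laws $e^{\lambda\xi-\psi(\lambda)}Q_0$ are all bounded by $C(Q_0+Q_1)$, so $\xi$ is uniformly integrable under them and the weak law of large numbers holds uniformly. Thus $\{|W-\mu|\le\eta b\}$ has tilted probability at least $1/2$ for large $b$. Its $Q_0^j$-probability $p$ is then at least $\frac12e^{-\nu-\eta b}$, so $mp\ge\frac12e^{\eta b}$. By Chebyshev's inequality, at least $mp/2$ of the copies fall in this event, except with probability $4/(mp)$. Both bounds follow. ∎

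**Lemma 2.** *Let $\delta>0$. If $b$ is large and $J=J_v(S,t)\le b$, then the likelihood ratio at time $t$ satisfies*
$$\mathbb P_v\Big(\frac{d\mathbb P_S}{d\mathbb P_v}<e^{-J-\delta b}\Big)\le\gamma(b),$$
*where $\gamma$ depends only on $Q_0,Q_1,\bar k,\delta$, and $\gamma(b)\to0$. Under (M) one can take $\gamma(b)=e^{-cb}$.*

*Proof.* Let $i,j$ be the two maxima in the definition of $J$. By (5), both are at most $Ab$. Choose $\eta$ with $5\eta+\omega(3\eta)\le\delta$.

We first find $S'\subset S$, of size $m\ge e^{-\eta b}|S|$, on which $\mathcal C_v(t)\setminus\mathcal C_u(t)$ does not depend on $u$, and on which the sets $\mathcal C_u(t)\setminus\mathcal C_v(t)$ are disjoint and of a common size $j'\le j$. Let $\rho=\sqrt{8Ab}$ and $K=\bar k^{\rho+1}=e^{O(\sqrt b)}$. If $|S|\le2K$, any singleton will do.

Otherwise at least half of $S$ lies outside $\mathcal N_v(\rho)$, and (3) forces $2t+2\le\rho$. A greedy choice gives at least $|S|/(2K)$ of these vertices at mutual distances greater than $\rho$. Their cones are disjoint from one another and from $\mathcal C_v(t)$. A fraction at least $1/(Ab)$ of these cones have a common size, and their vertices form $S'$.

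Let $X$ be the common value of $X_{vu}(t)$ on $S'$. Then
$$\frac{d\mathbb P_S}{d\mathbb P_v}\ge e^{-\eta b-X}\cdot\frac1m\sum_{u\in S'}e^{X_{uv}(t)}.$$
Put $x=(\log m-2\eta b)_+$. With probability tending to one, $X\le iD_1+\eta b$ and the average above is at least $e^{-H(j',x)-3\eta b}$. The first assertion is the weak law. The second is Lemma 1(b) if $x>0$, and the weak law applied to a single term if $x=0$. Under (M), Chernoff's inequality makes both weak-law errors exponentially small in $b$.

Since $x\ge\log|S|-3\eta b$, (6) gives $H(j',x)\le H(j,\log|S|)+\omega(3\eta)b$. Multiplying the bounds proves the lemma. ∎

*Proof of Theorem 1.* Take an estimator satisfying (2). Suppose that $v$ and $t$ are such that each $w\in V_n\cap\mathcal N_v(R)$ has a set $S_w\subset V_n\setminus\mathcal N_w(R)$ with $J_v(S_w,t)<(1-\epsilon)b$. Let $h\le N$ be the number of distinct sets among the $S_w$.

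Let $\mathcal E$ be the event that $d\mathbb P_{S_w}/d\mathbb P_v\ge e^{-(1-\epsilon/2)b}$ at time $t$ for all these $w$. By Lemma 2, $\mathbb P_v(\mathcal E^c)\le h\gamma(b)$. By (2), $\mathbb P_{S_w}(\hat v=w)\le e^{-b}$, so
$$\mathbb P_v(T\le t,\ \hat v=w,\ \mathcal E)\le e^{(1-\epsilon/2)b}e^{-b}=e^{-\epsilon b/2}.$$
Outputs outside $\mathcal N_v(R)$ have total probability at most $\alpha$. Therefore
$$\mathbb E_v[T]\ge(t+1)\big(1-\alpha-Ne^{-\epsilon b/2}-h\gamma(b)\big).\tag{7}$$

If $\tau((1-\epsilon)b)=0$ there is nothing to prove. Otherwise a suitable $v$ exists for $t=\tau((1-\epsilon)b)-1$. The theorem follows from (7), because $t+1\le2Ab$ and $\gamma$ is exponentially small. ∎

Inequality (7) does not use (M). With $h=1$ and $S_w=\{u\}$, where $d(u,v)>2R$, it reduces to the single-alternative bound behind Theorem 1 of [1].

We now construct a matching test. Unlike the MSPRT, it thresholds the two halves of $Z_{vu}$ separately. Let $t_0=\tau((1+\epsilon)b)$. For each $v$ choose $w(v)$ attaining the maximum over $w$ in $I(t_0)$, and put $U_v=V_n\setminus\mathcal N_{w(v)}(R)$. Since $J_v(\{v\},t_0)=0$, we have $d(v,w(v))\le R$. Choose $\eta>0$ with
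$$(1-2\eta-\omega(\eta))(1+\epsilon)\ge1+\epsilon/2.$$

For $t\ge t_0$, partition $U_v$ into classes according to the pair $(i,j)=(f_{vu}(t),f_{uv}(t))$. If $u$ lies in the class $S$, put $z=J_v(S,t)$, and say that *$v$ beats $u$ at time $t$* if
$$X_{vu}(t)\ge iD_1-\eta z\qquad\text{and}\qquad X_{uv}(t)\le\theta(j,\log|S|+\eta z).\tag{8}$$
The *basic test* stops at the first time $T_0\ge t_0$ at which some $v$ beats every $u\in U_v$. It reports $w(v)$, with ties broken arbitrarily.

The *full test* stops at time $0$ with probability $\alpha(1-e^{-\epsilon b/4})$ and then reports a uniform element of $V_n$. Otherwise it runs the basic test. The randomness can be taken from the states $y_w(0)$, $w\notin V_n$, which are i.i.d. with law $Q_0$ under every hypothesis and are used nowhere else.

**Theorem 2.** *Let $\epsilon\in(0,1)$. There is $c>0$ such that, whenever $b$ is large and $\log N\le cb$, the full test satisfies (2) and*
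$$T^*\le\max_v\mathbb E_v[T]\le(1-\alpha)\,\tau((1+\epsilon)b)+e^{-cb}.$$

*Proof.* By monotonicity in $t$ and by (5), every class satisfies
$$z\ge(1+\epsilon)b,\qquad Az\ge i+j\ge t+1.\tag{9}$$

*Error probability.* Under $\mathbb P_u$ the two sums in (8) are independent, with samples from $Q_0$ and $Q_1$ respectively. Markov's inequality for $e^{X_{vu}(t)}$, Lemma 1(a) and (6) give
$$\mathbb P_u(v\text{ beats }u\text{ at time }t)\le e^{-iD_1+\eta z-H(j,\log|S|)+\omega(\eta)z}=e^{-(1-\eta-\omega(\eta))z}.$$
By (9) and the choice of $\eta$, this is at most $e^{-(1+\epsilon/2)b-\eta(t+1)/A}$.

Let $d(u,w)>R$. The basic test reports $w$ only if some $v$ with $w(v)=w$ beats $u$, and there are at most $N$ such $v$. Summing over $v$ and $t$,
$$\mathbb P_u(\text{the basic test reports }w)\le CNe^{-(1+\epsilon/2)b}\le e^{-\epsilon b/4}\alpha/n.\tag{10}$$
The uniform guess adds $(1-e^{-\epsilon b/4})\alpha/n$, so (2) holds.

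*Run time.* Fix $v$ and $t\ge t_0$, and work under $\mathbb P_v$. By Lemma 1(a), the second condition in (8) fails somewhere in a given class with probability at most $e^{-\eta z}\le e^{-c(b+i+j+t)}$. The sum over $(i,j)$ is at most $Ce^{-c(b+t)}$.

For the first condition, let $z_0=\max\{b,i/A,(t+1)/A\}\le z$. Fix $s\in(0,1)$ so small that $sD_1+\psi(1-s)\le s\eta/(2A)$. Failure implies $X_{vu}(t)<iD_1-\eta z_0$, an event of probability at most
$$\exp\{i(sD_1+\psi(1-s))-s\eta z_0\}\le e^{-s\eta z_0/2}\le e^{-c(b+i+t)}.$$
This event depends on $u$ only through the set $\mathcal C_v(t)\setminus\mathcal C_u(t)$. If $d(u,v)>2t$, that set is $\mathcal C_v(t)$. Otherwise (3) gives $d(u,v)\le\sqrt{8i}$. So at most $1+\bar k^{\sqrt{8i}+1}$ sets of size $i$ occur, and the union bound again gives $Ce^{-c(b+t)}$.

Hence $\mathbb P_v(T_0>t)\le Ce^{-c(b+t)}$ for $t\ge t_0$, and
$$\mathbb E_v[T_0]\le t_0+Ce^{-cb}.\tag{11}$$
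The basic test is run with probability at most $1-\alpha+e^{-\epsilon b/4}$. Since $t_0\le2Ab$, the theorem follows after decreasing $c$. ∎

Both theorems require only that $b$ be large and $\log N\le cb$. They therefore cover $n\to\infty$, $\alpha\to0$, and joint limits.

*Example.* The term $\log|S|$ can set the leading constant even for fixed $\alpha$. Glue a line and a 3-regular tree at one vertex. Put $\lfloor n^\beta\rfloor$ candidates on the line, where $0<\beta<1$, and the rest in the tree. Place them at distance more than $\log n$ from one another and from the junction. Take $R=0$ and Gaussian shifts. For $t\asymp\sqrt{\log n}$ the cones are disjoint, and those in the tree are far larger than $\log n$. So $I(t)\sim Dt^2+H(t^2,\beta\log n)$, and
$$T^*\sim(1-\alpha)\,\frac{\sqrt\beta+\sqrt{2-\beta}}2\sqrt{\frac{\log n}D}.$$

## III. Consequences for Regular Trees and Lattices

In the setting of [1], $f(t)=|\mathcal C_v(t)|$ does not depend on $v$, and $f_{vu}=f_{uv}$. Only singletons and very large sets $S$ then matter. Put
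$$g(t)=\min_{v\in V_n}\max_{w\in V_n}\min_{u\in V_n\setminus\mathcal N_w(R)}f_{vu}(t),\qquad\Gamma(j)=D_1j+H(j,\log n).$$
The function $\Gamma$ is continuous and strictly increasing, and $\Gamma(j)/j$ is nondecreasing by (4). Let $\Phi$ solve $\Gamma(\Phi)=b$. Then
$$\max\{b/\widetilde D,\ \log n/D_1\}\le\Phi\le b/D_1,$$
so $\Phi\sim\log n/D_1$ for fixed $\alpha$. Define
$$\bar\tau(a)=\min\{t:f(t)\ge a\Phi\ \text{ and }\ \widetilde Dg(t)\ge ab\}.$$

**Lemma 3.** *In this setting, let $N\le n/2$ and $\epsilon\in(0,1/2)$. For large $b$,*
$$\bar\tau(1-2\epsilon)\le\tau((1-\epsilon)b)\le\tau((1+\epsilon)b)\le\bar\tau(1+2\epsilon).$$

*Proof.* Singletons give $I(t)\le\widetilde Dg(t)$. If $f(t)<(1-2\epsilon)\Phi$, then the sets $S=V_n\setminus\mathcal N_w(R)$ and (6) give
$$I(t)\le D_1f(t)+H(f(t),\log(n/2))\le(1-2\epsilon+o(1))b.$$
These two bounds prove the first inequality.

Now let $t=\bar\tau(1+2\epsilon)$. Given $v$, choose $w$ attaining the maximum in $g(t)$. Let $S\subset V_n\setminus\mathcal N_w(R)$, and put $i=\max_{u\in S}f_{vu}(t)\ge(1+2\epsilon)b/\widetilde D$. If $i=f(t)$, then $J_v(S,t)\ge\Gamma(f(t))\ge(1+2\epsilon)b$. Otherwise $S\subset\mathcal N_v(2t)$, so $\log|S|=O(\sqrt i)$ by (3). Then $J_v(S,t)=(\widetilde D-o(1))i\ge(1+\epsilon)b$. ∎

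From now on $G$ is a regular tree or $\mathbb Z^\ell$, and $n\to\infty$. We assume that $V_n$ contains a ball $\mathcal N_{v_0}(R+1)$. For the radii considered below, this holds when $V_n$ is itself a ball, as in [1]. We claim that
$$g(t)=\min_{u:\,d(u,v_0)=R+1}f_{v_0u}(t).\tag{12}$$
Moving $u$ one step toward $v$ cannot decrease $|\mathcal N_u(s)\cap\mathcal N_v(s)|$. In a tree this is convexity of the distance along a path. In $\mathbb Z^\ell$ it holds because axis-parallel lines meet balls in centered intervals. Taking $w=v$ thus gives "$\ge$" in (12). Conversely, a minimizer in (12) has a mirror image about $v_0$ at distance $2R+2$ from it, and no ball of radius $R$ contains both.

On trees, [1] found the leading term $\log\log n/\log(k-1)$, which depends on neither the radius nor the noise. We can now identify the effect of both. Let $\kappa_r=1-(k-1)^{-r/2}$ for even $r$, and $\kappa_r=1-\frac2k(k-1)^{-(r-1)/2}$ for odd $r$.

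**Corollary 1.** *Let $G$ be the $k$-regular tree, $k\ge3$. Assume (M), fix $\alpha$, and let $R\ll\log n$. Put*
$$x_n=\log_{k-1}\frac{(k-2)^2\log n}{k\min\{D_1,\ \kappa_{R+1}\widetilde D\}}.$$
*For every $\delta>0$,*
$$(1-\alpha)\lfloor x_n-\delta\rfloor-o(1)\le T^*\le(1-\alpha)\lfloor x_n+\delta\rfloor+o(1).$$
*In particular, $T^*=(1-\alpha)\lfloor x_n\rfloor+o(1)$ along sequences on which $x_n$ stays bounded away from the integers.*

*Proof.* Let $q=k-1$. Then $|\mathcal N_v(s)|=kq^s/(k-2)+O(1)$, so $f(t)\sim kq^{t+1}/(k-2)^2$.

Let $d(u,v)=r$. If $r$ is even, $\mathcal N_u(s)\cap\mathcal N_v(s)$ is the ball of radius $s-r/2$ about the midpoint. If $r=2p+1$, it consists of two $q$-ary trees of depth $s-p-1$. In both cases its size is $(1-\kappa_r)kq^s/(k-2)+O(1)$, uniformly in $r$ and $s$.

Hence $g(t)\sim\kappa_{R+1}f(t)$ uniformly in $R$, and $\bar\tau(a)+1=\lceil x_n+\log_qa+o(1)\rceil$. Apply Lemma 3 and Theorems 1 and 2 with $\epsilon$ small. ∎

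On $\mathbb Z^\ell$ we have $f(t)\sim a_\ell t^{\ell+1}$, where $a_\ell=2^\ell/(\ell+1)!$. Define
$$t_{\rm far}=(\Phi/a_\ell)^{1/(\ell+1)},\qquad t_{\rm near}=\min\{t:\widetilde Dg(t)\ge b\}.$$
Let $\sigma_R$ be the minimum of $\mathbb E|\chi\cdot z|$ over $z\in\mathbb Z^\ell$ with $|z|_1=R+1$, where $\chi$ is uniform on $\{-1,1\}^\ell$. For example, $\sigma_R=R+1$ if $\ell=1$, and $\sigma_R=\lceil(R+1)/2\rceil$ if $\ell=2$.

**Corollary 2.** *Let $G=\mathbb Z^\ell$ and $R\ll n^{1/\ell}$. Let $\alpha$ be bounded away from $1$; it may tend to $0$ at any rate. Then*
$$T^*\sim(1-\alpha)\max\{t_{\rm near},t_{\rm far}\}.$$
*If also $R\ll b^{1/(\ell+1)}$, then*
$$T^*\sim(1-\alpha)\Big(\frac{\ell!\,b}{2^{\ell-1}\sigma_R\widetilde D}\Big)^{1/\ell}.$$

This range of radii exceeds that of Theorem 1, so we need one more lower bound.

**Lemma 4.** *Under the hypotheses of Corollary 2, $T'\ge(1-\alpha-o(1))\,t_{\rm far}$.*

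*Proof.* Fix $\epsilon\in(0,1)$ and put $\delta=\epsilon/8$. Let $t$ be the largest time with $f=f(t)\le(1-\epsilon)\Phi$, so that $\Gamma(f)\le(1-\epsilon)b$. Let $\mathbb P_\emptyset$ be the law under which every state has law $Q_0$. At time $t$, the density of $\mathbb P_u$ with respect to $\mathbb P_\emptyset$ is $e^{L_u(t)}$. Let $\Sigma^{\rm in}_w(r)$ and $\Sigma^{\rm out}_w(r)$ be the sums of these densities over the candidates inside and outside $\mathcal N_w(r)$. We claim that there is $M$ with $\alpha M\to0$ and
$$\frac1n\sum_v\mathbb P_v\big(\Sigma^{\rm in}_v(2R)>M\,\Sigma^{\rm out}_v(2R)\big)\to0.\tag{13}$$

Let $N_2=|\mathcal N_v(2R)|=o(n)$. We have $\mathbb E_ve^{L_u(t)-L_v(t)}=1$ for all $u$, and $\mathbb E_ve^{L_u(t)}=1$ if $d(u,v)>2t$. Also $|\mathcal N_v(2t)|=O(b)$. So, by the weak law and Markov's inequality, with $\mathbb P_v$-probability $1-o(1)$ uniformly in $v$,
$$|L_v(t)-D_1f|\le\delta b,\qquad\Sigma^{\rm in}_v(2R)\le e^{D_1f+2\delta b}+\sqrt{nN_2}.$$

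Suppose first that $D_1f+3\delta b\ge\log n$. Then the inner sum is at most $2e^{D_1f+3\delta b}$. The set $S=V_n\setminus\mathcal N_v(2R)$ has $|S|\ge n/2$, so $J_v(S,t)\le(1-\epsilon+\delta)b$. By Lemma 2, the outer sum is at least $\frac n2e^{D_1f-(1-\epsilon+3\delta)b}$ with probability $1-o(1)$. Thus (13) holds with $M=4e^{-\epsilon b/4}/\alpha$.

Otherwise the inner sum is at most $\zeta n$, where $\zeta=e^{-\delta b}+\sqrt{N_2/n}\to0$. The variable $\frac1n\sum_ue^{L_u(t)}$ is the density of $\frac1n\sum_v\mathbb P_v$. Under that mixture it is therefore below $\sqrt\zeta$ with probability at most $\sqrt\zeta$. Thus (13) holds with $M=\zeta/(\sqrt\zeta-\zeta)$.

Now take an estimator satisfying (1), and let $\mathcal E=\{T\le t,\ \Sigma^{\rm in}_{\hat v}(R)\le M\Sigma^{\rm out}_{\hat v}(R)\}$. Then
$$\sum_v\mathbb P_v(\mathcal E,\ d(\hat v,v)\le R)=\mathbb E_\emptyset[\mathbf 1_{\mathcal E}\Sigma^{\rm in}_{\hat v}(R)]\le M\,\mathbb E_\emptyset[\mathbf 1_{\{T\le t\}}\Sigma^{\rm out}_{\hat v}(R)]\le Mn\alpha.$$
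If $d(\hat v,v)\le R$, then $\mathcal N_{\hat v}(R)\subset\mathcal N_v(2R)$. So a correct output by time $t$ implies either $\mathcal E$ or the event in (13). Hence $\frac1n\sum_v\mathbb P_v(T\le t)\le\alpha+o(1)$. The lemma follows as $\epsilon\to0$. ∎

*Proof of Corollary 2.* The map that increases $x_1$ by one if $x_1\ge z_1$, and decreases it by one otherwise, injects $\mathcal N_0(s)\setminus\mathcal N_z(s)$ into $\mathcal N_0(s+1)\setminus\mathcal N_z(s+1)$. Hence $g(t)/(t+1)$ is nondecreasing, and $\bar\tau(a)\le(a+o(1))\max\{t_{\rm near},t_{\rm far}\}$ for $a\ge1$.

Let $R_1=\lceil3t_{\rm far}\rceil$, and suppose first that $R\le R_1$. Then $N=O(b)$, and Theorem 2 and Lemma 3 give the upper bound. For the lower bound, take $t+1=\lfloor(1-\epsilon)t_{\rm near}\rfloor$, so that $\widetilde Dg(t)<(1-\epsilon)b$. Apply (7) with $v=v_0$ and $h=2$, using the two mirror-image minimizers of (12) as singletons. This gives $T^*\ge(1-\alpha-o(1))t_{\rm near}$, and Lemma 4 supplies the other term.

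If $R\ge R_1$, then $g(t)=f(t)$ for $t\le\frac32t_{\rm far}$. Since $\widetilde D\Phi\ge b$, we get $t_{\rm near}\le(1+o(1))t_{\rm far}$. The upper bound follows because $T^*$ is nonincreasing in $R$, and the lower bound is Lemma 4.

For the last assertion, let $|z|_1=r$ and $s\ge2r$. Points of $\mathcal N_0(s)\setminus\mathcal N_z(s)$ have norm in $(s-r,s]$, and only $O(r^2s^{\ell-2})$ points of this shell have a coordinate of modulus at most $r$. Any other point $x$ of the shell, with sign vector $\chi$, has $|x-z|_1=|x|_1-\chi\cdot z$. Each orthant therefore contributes $(-\chi\cdot z)_+$ layers, each of $s^{\ell-1}/(\ell-1)!+O(rs^{\ell-2})$ points. The error terms vanish if $\ell=1$. Summing over $s$, for $t\ge r$,
$$f_{0z}(t)=\frac{2^{\ell-1}}{\ell!}\,\mathbb E|\chi\cdot z|\;t^\ell+O(r^2t^{\ell-1}).$$
Since $r/\ell\le\mathbb E|\chi\cdot z|\le r$, the relative error is $O(r/t)$. Inverting gives the stated expression for $t_{\rm near}$, which is of larger order than both $R$ and $t_{\rm far}$. ∎

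Sridhar and Poor [1] suggested that (1) and (2) should be equivalent on symmetric graphs when $R$ is large enough. On lattices we can give the exact threshold for first-order equivalence. Let $\mathcal K=\{(x,s)\in\mathbb R^{\ell+1}:|x|_1\le s\le1\}$, and put
$$\varphi(r)=\min_{z\in\mathbb R^\ell,\ |z|_1=r}\operatorname{vol}\big(\mathcal K\setminus(\mathcal K+(z,0))\big).$$
This function is Lipschitz, and it is nondecreasing because $\mathcal K$ is convex. It has $\varphi(0)=0$, and $\varphi(r)=a_\ell$ for $r\ge2$. Let $r_c\in(0,2)$ be the least solution of $\varphi(r)=a_\ell D_1/\widetilde D$.

**Corollary 3.** *Let $G=\mathbb Z^\ell$ and $R\ll n^{1/\ell}$, and fix $\alpha$. Then $T^*/T'\to1$ if and only if $\liminf R/t_{\rm far}\ge r_c$.*

*Proof.* We first show that $T'\sim(1-\alpha)t_{\rm far}$. Run the basic test with radius $R_1$, and wait if necessary until time $t=\lceil t_{\rm far}\rceil$. By (11) and Lemma 3, this takes expected time at most $(1+2\epsilon+o(1))t_{\rm far}$. By (10), the output is within $R_1$ of the source with probability $1-o(1)$.

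Now report the maximizer of $L_u(t)$ among the candidates within $R_1$ of that output. For $u\ne v$, Chernoff's inequality gives $\mathbb P_v(Z_{vu}(t)\le0)\le e^{2\psi(1/2)t}$. Since $|\mathcal N_v(2R_1)|=O(t^\ell)$, the report equals the source with probability $1-o(1)$. We may thus stop at time $0$ with probability $\alpha-o(1)$ and still satisfy (1). This matches Lemma 4.

By Corollary 2, it remains to decide when $t_{\rm near}\le(1+o(1))t_{\rm far}$. Counting lattice points in convex bodies gives $g(t)=t^{\ell+1}\varphi(R/t)+O(t^\ell)$, uniformly in $R$. So for fixed $a\ge1$,
$$\frac{\widetilde Dg(\lfloor at_{\rm far}\rfloor)}b=a^{\ell+1}\,\frac{\varphi(R/(at_{\rm far}))}{\varphi(r_c)}+o(1).$$
If $\liminf R/t_{\rm far}\ge r_c$, this is at least $1-o(1)$ at $a=1$. That suffices, since $g(t)/(t+1)$ is nondecreasing. Otherwise, for some $a>1$, the ratio is below $1$ along a subsequence, and there $t_{\rm near}\ge at_{\rm far}$. ∎

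On the line, $|\mathcal N_0(s)\setminus\mathcal N_r(s)|=\min\{2s+1,r\}$, and $\varphi(r)=r-r^2/4$ on $[0,2]$. The critical radius is therefore
$$R_c=2\Big(1-\sqrt{D_0/\widetilde D}\Big)\sqrt{\log n/D_1}.$$
For fixed $\alpha$, the bounds in Corollary 2 of [1] sharpen to
$$\frac{T^*}{1-\alpha}\sim\begin{cases}\dfrac{\log n}{(R+1)\widetilde D}+\dfrac R4,&R\le R_c,\\[2ex]\sqrt{\dfrac{\log n}{D_1}},&R_c\le R\ll n.\end{cases}$$

Finally, consider the MSPRT of [1]. It stops at the first time $T_{\rm M}$ at which some $w$ has $Z_{wu}\ge b$ for all $u\in V_n\setminus\mathcal N_w(R)$, and it reports such a $w$. It satisfies (2), as shown in [1, Section II]. Let $C_*$ be the root of $D_1+H(1,C_*)=2C_*$. By (4), $D_1/2\le C_*<D_1$.

**Corollary 4.** *Let $G=\mathbb Z^\ell$ and $\log(R+1)\ll\log n$, and fix $\alpha$. For every $v\in V_n$,*
$$\mathbb E_v[T_{\rm M}]\ge(1-\alpha-o(1))\,(D_1/C_*)^{1/(\ell+1)}\,t_{\rm far}.$$
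*So if $\liminf R/t_{\rm far}\ge r_c$, the MSPRT is asymptotically slower than the optimum by a factor of at least $(D_1/C_*)^{1/(\ell+1)}>1$, for every pair $Q_0,Q_1$.*

*Proof.* Fix $\epsilon\in(0,1/2)$, and let $t_1$ be the largest time with $f(t_1)\le(1-\epsilon)\log n/C_*$. Since $\Gamma(\log n/C_*)=2\log n$, every $t\le t_1$ has $\Gamma(f(t))\le2(1-\epsilon)\log n$. Equivalently,
$$\theta(f(t),\log n)\ge D_1f(t)-(1-2\epsilon)\log n.$$
Also $f(t)\le Ab$. There are $n^{1-o(1)}$ candidates outside $\mathcal N_v(2R+2t_1)$ whose cones at time $t_1$ are disjoint. Apply Lemma 1(b) and (6) to them, with $\eta$ small. With probability $1-o(1)$, at every $t\le t_1$ one of these candidates $u$ satisfies
$$L_u(t)\ge D_1f(t)-(1-\epsilon)\log n.$$

On the other hand, with probability $1-o(1)$, all $t\le t_1$ and $w\in V_n\cap\mathcal N_v(R)$ satisfy
$$L_w(t)\le L_v(t)+\tfrac\epsilon3\log n\le D_1f(t)+\tfrac{2\epsilon}3\log n.$$
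The first inequality follows from Markov's inequality and a union bound over $n^{o(1)}$ pairs $(w,t)$. The second follows from the strong law.

On both events $Z_{wu}(t)<b$, so the MSPRT cannot report a vertex of $\mathcal N_v(R)$ by time $t_1$. Other reports have total probability at most $\alpha$. Hence $\mathbb P_v(T_{\rm M}\le t_1)\le\alpha+o(1)$, and we let $\epsilon\to0$. ∎

For Gaussian shifts, $C_*=(\sqrt3-1)^2D$. This gives the factor $(1+\sqrt3)/2$ quoted in the introduction.

## IV. Conclusion

Under constraint (2), the optimal run time lies between $(1-\alpha)\tau((1-\epsilon)b)$ and $(1-\alpha)\tau((1+\epsilon)b)$, up to exponentially small terms. This closes the gap left in [1] and removes the assumption that all balls of a given radius have the same size. On lattices it yields the sharp constant in every dimension and the critical radius for the equivalence of (1) and (2).

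Two questions remain for general graphs. We do not know whether (M) can be dropped from Theorem 1, or what replaces $I(t)$ when $\log N$ is comparable to $b$.
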